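# Necessity of a Common Annealing Schedule for Decentralized Welfare Maximization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider $N$ agents that repeatedly play a finite game, each knowing only its own payoffs. Menon and Baras showed that a payoff-based rule converges in probability to the welfare maximizing actions when all agents lower a noise parameter along one schedule. We ask whether the schedule has to be common, and prove that it does for every finite-state rule. Unless some schedule is shared by all $N$ agents, the worst-case probability of playing the optimum is no better than that of a uniform guess. This holds even if every $N-1$ agents share a schedule and all agents exchange messages. Maximizing the sum of the $k$ smallest payoffs is possible exactly when every $\min\{2k,N\}$ agents share a schedule. Pareto optimality, in contrast, requires no sharing.**

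## I. INTRODUCTION

Payoff-based learning aims to optimize a multi-agent system for which no model is available. The standard example is a wind farm, where each turbine measures its own power and the total is to be maximized. Marden, Young and Pao [2] gave a rule for such problems whose stochastically stable states [3] maximize the welfare, i.e. the sum of the payoffs. Menon and Baras [1] turned it into a convergent algorithm by sending its noise parameter $\varepsilon$ to zero along an annealing schedule.

The agents in [1] exchange no messages, but they all use the same value of $\varepsilon$ at every time. A common parameter also appears in the related algorithms of [4], [5], [6]. Since [1] admits many schedules, agents that are tuned separately may well follow different ones. This raises two questions:

1) Can the rule be redesigned to maximize welfare when the agents anneal separately, or agree on schedules only within groups?
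2) If not, how much agreement do other objectives require?

Relative noise rates are known to affect what a *given* dynamic selects [7]. The closest result is due to Shah and Marden [8], who show that an agent using a different exponent in the rule of [2] changes its weight in the welfare. They also prove that no completely uncoupled rule withstands an agent that abandons it, and suggest communication as a route to robustness. Their results leave open whether obedient agents could overcome unequal noise levels with a better rule. To our knowledge this has not been asked before.

The contribution of this paper is an answer that covers all finite-state rules, with or without messages.

- If no schedule is common to all agents, no rule guarantees the welfare maximizer a higher probability than uniform guessing does (Theorem 4). No continuity or ergodicity is assumed.
- For rules of the polynomial type used in [1], almost every choice of power-law schedules fails on a set of games of positive measure (Theorem 5).
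- The sum of the $k$ smallest payoffs can be maximized if and only if every $\min\{2k,N\}$ agents share a schedule (Theorem 6).
- A payoff-based rule with two moods achieves Pareto optimality under private schedules (Theorem 7). Thus welfare maximization and Pareto optimality, which are used interchangeably in [1], [2], differ in the coordination they need.

Impossibility results for uncoupled dynamics with finite memory appear in [9], and their link to communication complexity in [10]. We borrow the use of the Markov chain tree theorem against finite-memory procedures from Leighton and Rivest [11], and a Ramsey argument from Chandra, Furst and Lipton [13]. The step that joins them is Lemma 3.2. It reduces the effect of a noise parameter to finitely many bits, none of which depends on the payoffs of an agent that does not see the parameter.

Section II states the problem. Section III studies rules with several noise parameters, and section IV applies this to prove Theorems 4–6. Section V treats Pareto optimality. The last section discusses the scope of the results.

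### NOTATION

For a stochastic matrix $Q$ on a finite set, $\overline Q=\lim_{L\to\infty}L^{-1}\sum_{j=1}^LQ^j$. Vectors carry the maximum norm and matrices the maximum absolute row sum norm. Inequalities between vectors hold coordinatewise. For a vector $v$, we write $v^{(i)}$ for the tuple of vectors with $v$ in position $i$ and zeros elsewhere.

## II. PROBLEM FORMULATION AND ALGORITHM

### A. Problem Statement

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Agent $i$ has an action set $A_i$, $2\le|A_i|<\infty$, and a payoff function $u_i:\mathcal A\to[0,1)$, where $\mathcal A=\prod_iA_i$ is the set of profiles. The action sets are fixed, and $u=(u_1,\dots,u_N)$ is called the game. The welfare is $W=\sum_iu_i$ and its set of maximizers is $\mathcal A^*$.

A game is *strict* if every $u_i$ is injective. Strict games satisfy the following interdependence condition of [1], [2].

*Assumption 1:* For every $a\in\mathcal A$ and $\emptyset\ne J\subsetneq\mathcal N$, there are $i\notin J$ and $a'_J$ with $u_i(a'_J,a_{-J})\neq u_i(a)$.

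A *sharing structure* is a family $\mathcal G$ of nonempty subsets of $\mathcal N$, called groups. Each group $G$ has a noise level $\varepsilon_G\in(0,1)$ that is seen by its members. The setting of [1] is $\mathcal G=\{\mathcal N\}$. Private schedules correspond to the family of singletons.

*Definition 2.1 (Rule):* A rule for $\mathcal G$ consists of a finite set $S$, an initial state $x_0$, a map assigning a profile to each state, and stochastic matrices of the form

$$P_{x,y}(u,\varepsilon)=F_0(x,y;\varepsilon)\prod_{i=1}^NF_i\big(x,y;u_i,(\varepsilon_G)_{G\ni i}\big),\tag{1}$$

where $\varepsilon=(\varepsilon_G)_{G\in\mathcal G}$ and the $F_i$ are arbitrary nonnegative functions.

Form (1) arises whenever agents with finite memories randomize independently: $F_i$ is the product of the probabilities of the choices made by agent $i$ during the step. An agent may know its whole payoff function, observe all actions and states, and send messages from a finite alphabet. A stored payoff is encoded by the profile at which it was received. The factor $F_0$ allows for a finite-state coordinator that sees every noise level but no payoff.

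Given schedules $\{\varepsilon_{G,t}\}_{t\ge1}$, step $t$ uses the matrix $P(u,\varepsilon_t)$, and $\mathbf a_t$ denotes the resulting profile. A *floor* is a positive sequence $\delta_t\to0$. The schedules are *$\delta$-slow* if each is nonincreasing, tends to zero, and is at least $\delta_t$ for all large $t$.

*Definition 2.2:* A rule *maximizes* an objective if, for every strict game, there is a floor $\delta$ such that $\mathbb P[\mathbf a_t\text{ maximizes the objective}]\to1$ under all $\delta$-slow schedules.

The floor may depend on the game, so a failure cannot be blamed on cooling too fast.

### B. The Annealed Rule of [1]

Each agent stores its last action, its last payoff and a mood, content or discontent. Fix $c>N$. A discontent agent picks an action uniformly. A content agent repeats its action w.p. $1-\varepsilon^c$ and otherwise picks uniformly among its other actions. A content agent whose action and payoff are unchanged stays content. Any other agent becomes content w.p. $\varepsilon^{1-u_i(a)}$, where $a$ is the profile just played, and discontent otherwise.

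*Theorem 1 ([1], Theorem 5):* Let Assumption 1 hold, and let all agents use one monotone schedule $\varepsilon_t\to0$ with $\sum_t\varepsilon_t^c=\infty$. Then $\mathbb P[\mathbf a_t\in\mathcal A^*]\to1$.

Hence welfare can be maximized whenever $\mathcal N\in\mathcal G$. The common schedule enters through the identity $\prod_i\varepsilon^{1-u_i(a)}=\varepsilon^{N-W(a)}$, which adds up payoffs that no agent knows together. We will show that no finite-state mechanism can replace it.

## III. RULES WITH SEVERAL NOISE PARAMETERS

The main result of this section is Lemma 3.3. It describes the limit behavior of an arbitrary rule when its noise levels vanish on widely separated scales. We begin with two classical results.

### A. Forests and Corners

A *forest* on $S$ is an acyclic set of directed edges with at most one edge leaving each state. It *takes $x$ to $y$* if the path starting at $x$ ends at $y$. Its weight under a stochastic matrix $Q$ is the product of $Q_{x,y}$ over its edges. It is *maximal* if it has the most edges among the forests of positive weight. For irreducible $Q$, the maximal forests are spanning trees.

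*Theorem 2 (see [11], [12]):* For every stochastic matrix $Q$, the entry $\overline Q_{x,y}$ is the total weight of the maximal forests taking $x$ to $y$, divided by the total weight of all maximal forests.

*Theorem 3 (Gallai, see [14]):* For every finite $E\subset\mathbb Z^D$ and every $r$, there is a finite subset of $\mathbb Z^D$ each of whose $r$-colorings contains a monochromatic set $z+dE$, with $d$ a positive integer.

The next lemma adapts the argument of [13].

*Lemma 3.1:* Let $M\ge2$, $r\ge1$, and let $V\subset\mathbb Z^D$ be finite. There is an $L$ with the following property. Let $\chi=(\chi_1,\dots,\chi_M)$ be a map with at most $r$ values on

$$\{z=(z_1,\dots,z_M):\ z_i\in\mathbb Z^D,\ \|z_i\|\le L\},$$

where $\chi_i$ does not depend on $z_i$. Then there are an integer $d\ge1$ and points $z^v$, $v\in V$, with a common value of $\chi$ and with $\sum_iz_i^v=dv$.

*Proof:* Apply Theorem 3 to the lattice $\{z:\sum_iz_i=0\}$ and the set $E=\{v^{(1)}-v^{(i)}:v\in V,\ i\le M\}$. Let $L$ bound the finite set it provides. Take a monochromatic set $z+dE$ and put $z^v=z+dv^{(1)}$.

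For each $i$, the point $z^v$ differs from $z+d(v^{(1)}-v^{(i)})$ only in position $i$. Since $M\ge2$, it therefore lies in the domain of $\chi$. Moreover, $\chi_i(z^v)$ equals the value of $\chi_i$ on $z+dE$ for every $i$. ■

### B. Separation of Scales

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$ and call its members *large*. Inductively, call $B\subset\mathbb N^i$ large if the set of $(n_1,\dots,n_{i-1})$ for which $\{n_i:(n_1,\dots,n_i)\in B\}\in\mathcal U$ is large. The large subsets of $\mathbb N^i$ form an ultrafilter that contains $\{n:\min_jn_j>K\}$ for every $K$.

Let $\operatorname{Lim}f\in[-\infty,\infty]$ denote the limit of $f:\mathbb N^i\to\mathbb R$ along this ultrafilter. It equals the iterated $\mathcal U$-limit with $n_i$ innermost.

*Lemma 3.2:* On the space of all functions $f:\mathbb N^M\to\mathbb R$ there are a real linear functional $\lambda$ and maps $\sigma_1,\dots,\sigma_M$ into $\{-1,0,1\}$ such that

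1) $\sigma_i(f+h)=\sigma_i(f)$ whenever $h$ does not depend on $n_i$;
2) $\operatorname{Lim}f=\lambda(f)$ if all $\sigma_i(f)$ vanish, and otherwise $\operatorname{Lim}f=\sigma_i(f)\cdot\infty$ for the largest $i$ with $\sigma_i(f)\ne0$.

*Proof:* The $\mathcal U$-limit is linear on the space of sequences for which it is finite. Extend it to a linear functional $\Lambda$ on all real sequences. Put $f_M=f$,

$$f_{i-1}(n_1,\dots,n_{i-1})=\Lambda\big(f_i(n_1,\dots,n_{i-1},\cdot)\big),$$

and $\lambda(f)=f_0$. Let $g_i(n_1,\dots,n_{i-1})$ be the $\mathcal U$-limit of $f_i(n_1,\dots,n_{i-1},\cdot)$. Set $\sigma_i(f)$ equal to $1$, $-1$ or $0$ according as $g_i$ is $+\infty$, $-\infty$ or finite on a large set. For $i=1$, $g_1$ is a single value.

If $h$ does not depend on $n_i$, neither does $h_i$. Adding $h$ to $f$ then changes $g_i$ by a finite amount at every point, which proves 1).

For 2), note that $\operatorname{Lim}f_i=\operatorname{Lim}g_i$. If $\sigma_i(f)\neq0$, this equals $\sigma_i(f)\cdot\infty$. Otherwise $g_i=f_{i-1}$ on a large set, and it equals $\operatorname{Lim}f_{i-1}$. Descend from $i=M$. ■

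### C. Limit Behavior of a Rule

Suppose that $I=\{1,\dots,M\}$, $M\ge2$, is contained in no group. Fix a rule, and fix the payoffs of the agents outside $I$.

*Lemma 3.3:* One can assign to each game $u$ a distribution $\nu_u$ on $\mathcal A$, a color $\chi(u)=(\chi_1(u),\dots,\chi_M(u))$ and vectors $\varphi_i(u_i)$, $i\in I$, of a fixed finite dimension, such that the following hold.

1) The number of colors is bounded in terms of $M$ and $|S|$, and $\chi_i(u)$ does not depend on $u_i$.
2) If $\chi(u)=\chi(u')$ and $\theta=\sum_{i\in I}\|\varphi_i(u_i)-\varphi_i(u_i')\|$, then $\nu_u\le e^{4|S|\theta}\nu_{u'}$. In particular, $\nu_u$ and $\nu_{u'}$ have the same support.
3) For every $u$, $B\subset\mathcal A$, $\eta>0$ and floor $\delta$, there are $\delta$-slow schedules with

$$\liminf_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb P[\mathbf a_t\in B]\le\nu_u(B)+\eta .$$

*Proof:* (Colors) For each group choose $\iota(G)\in I\setminus G$. For $n\in\mathbb N^M$ put $\varepsilon_G(n)=1/(1+n_{\iota(G)})$. Then no noise level seen by agent $i\in I$ depends on $n_i$. Absorb the factors of the agents outside $I$ into $F_0$.

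By (1), the weight of a forest $T$ under $P(u,\varepsilon(n))$ factors as $\prod_{i=0}^Mw_i^T$. Here $w_0^T$ depends only on $n$. For $i\in I$, the factor $w_i^T$ depends only on $u_i$ and $(n_j)_{j\neq i}$.

Let $\mathcal T_i$ be the set of forests with $w_i^T>0$ on a large set. Let $f_i^T=\log w_i^T$ where $w_i^T>0$, and $f_i^T=0$ elsewhere. Put $f^T=\sum_{i=0}^Mf_i^T$ and define

$$\chi_i(u)=\Big((\mathcal T_j)_{j\neq i},\ \big(\sigma_i(f^T-f^{T'})\big)_{T,T'}\Big),\qquad\varphi_i(u_i)=\big(\lambda(f_i^T)\big)_T .$$

A change in $u_i$ alters $f^T-f^{T'}$ by a function that does not depend on $n_i$. Thus 1) follows from Lemma 3.2.

(Limits) Let $\mathcal T(u)$ consist of the members of $\bigcap_{i=0}^M\mathcal T_i$ with the most edges. This intersection contains the empty forest, so $\mathcal T(u)\ne\emptyset$. For a large set of $n$, the maximal forests are exactly those in $\mathcal T(u)$, and their weights are $\exp f^T(n)$. Let

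$$O(u)=\{T\in\mathcal T(u):\operatorname{Lim}(f^{T'}-f^T)<\infty\ \text{ for all }T'\in\mathcal T(u)\}.$$

Since $M\ge2$, the color $\chi(u)$ determines $\mathcal T(u)$. By Lemma 3.2 it also determines $O(u)$.

Some $T_0\in\mathcal T(u)$ is the heaviest maximal forest on a large set, and so $T_0\in O(u)$. For $T\in O(u)$, the limit $\operatorname{Lim}(f^T-f^{T_0})$ is finite and hence equals $\lambda(f^T)-\lambda(f^{T_0})$. For the other $T\in\mathcal T(u)$ it is $-\infty$. By Theorem 2, the stochastic matrix $\Pi_u=\operatorname{Lim}\overline{P(u,\varepsilon(n))}$ is therefore given by

$$(\Pi_u)_{x,y}=\frac{\sum_{T\in O(u),\ T\text{ takes }x\text{ to }y}\ e^{\lambda(f^T)}}{\sum_{T\in O(u)}e^{\lambda(f^T)}} .\tag{2}$$

Let $\nu_u$ be the distribution of the profile under row $x_0$ of $\overline{\Pi_u}$.

In the setting of 2), $O(u)=O(u')$, and by linearity each $\lambda(f^T)$ differs by at most $\theta$ between the two games. By (2), corresponding entries of $\Pi_u$ and $\Pi_{u'}$ are within a factor $e^{2\theta}$ of each other. A forest has fewer than $|S|$ edges, so a second application of Theorem 2 gives 2).

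(Schedules) Choose $n^1<n^2<\cdots$ such that $P_l=P(u,\varepsilon(n^l))$ satisfies $\|\overline{P_l}-\Pi_u\|\le\eta2^{-l-1}$. Then choose positive integers $L_l\ge2l(L_1+\dots+L_{l-1})$ so large that

- $\|L^{-1}\sum_{j=1}^LP_l^j-\overline{P_l}\|\le\eta2^{-l-1}$ for all $L\ge L_l$, and
- $\delta_t\le\min_G\varepsilon_G(n^{l+1})$ for all $t\ge L_l$.

In stage $l$, hold the noise levels at $\varepsilon(n^l)$ for $D_l$ steps. To deal with periodicity, take the $D_l$ independent and uniform on $\{L_l+1,\dots,2L_l\}$. Every realization gives $\delta$-slow schedules.

Since $P_l\overline{P_l}=\overline{P_l}$, both $\mathbb E P_l^{D_l}$ and $D_l^{-1}\sum_{j=1}^{D_l}P_l^j$ are within $\eta2^{-l}$ of $\Pi_u$. Hence the expected frequency of $B$ during stage $l$ is within $\eta$ of its probability $q_l$ under row $x_0$ of $\Pi_u^l$.

Let $p_l$ be the average of $\mathbb P[\mathbf a_t\in B\mid D_1,D_2,\dots]$ over all times up to the end of stage $l$. The earlier stages occupy at most a fraction $1/l$ of these times, so $\mathbb Ep_l\le q_l+\eta+1/l$. The Cesàro limit of $q_l$ is $\nu_u(B)$. Fatou's lemma now gives $\mathbb E\liminf_lp_l\le\nu_u(B)+\eta$, so some realization satisfies 3). ■

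## IV. THE NEED FOR A COMMON SCHEDULE

### A. Welfare Maximization

*Theorem 4 (Necessity of a Common Schedule):* Let $\mathcal N\notin\mathcal G$. For every rule and every $\eta>0$, there is a strict game with a unique welfare maximizer $a^*$ such that, for every floor $\delta$, some $\delta$-slow schedules give

$$\liminf_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb P[\mathbf a_t=a^*]\le\frac1{|\mathcal A|}+\eta .$$

*Proof:* Apply Lemma 3.3 with $I=\mathcal N$. We construct games $u^a$, $a\in\mathcal A$, that the rule treats almost identically, although $a$ is the unique maximizer in $u^a$.

Let $\Omega$ be the open set of injective functions $\mathcal A\to(0,1)$. For a small injective $h$, the functions $p_i^0=\frac12+h$ for $i<N$ and $p_N^0=\frac12-(N-1)h$ lie in $\Omega$ and sum to the constant $N/2$.

Fix $\theta>0$. For each $i$, partition $\Omega$ into countably many cells on each of which $\varphi_i$ varies by at most $\theta/N$. By the Baire category theorem, every nonempty open subset of $\Omega$ contains a ball in which one cell is dense. For $i<N$ choose such a ball $B_i$, with cell $C_i$, so close to $p_i^0$ that the open set $N/2-(B_1+\dots+B_{N-1})$ lies in $\Omega$. Choose $B_N$, with cell $C_N$, inside this last set. Then there are $p_i\in B_i$ with $\sum_ip_i=N/2$.

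Let $V=\{e_a:a\in\mathcal A\}$ be the set of unit vectors of $\mathbb Z^{\mathcal A}$. Take $L$ from Lemma 3.1, with $r$ the number of colors. Choose $s>0$ such that $p_i+sz_i\in B_i$ whenever $\|z_i\|\le L$. By density, pick $u_i[z_i]\in C_i$ within $s/(3N)$ of $p_i+sz_i$. Color $z$ by the color of the game $u[z]=(u_i[z_i])_i$.

Lemma 3.1 yields strict games $u^a=u[z^{e_a}]$ of a single color. The welfare function of $u^a$ is within $s/3$ of $N/2+sd\,e_a$, so its unique maximizer is $a$. Fix any $a_0\in\mathcal A$. Part 2) of Lemma 3.3 gives

$$\sum_{a}\nu_{u^a}(a)\le e^{4|S|\theta}\sum_a\nu_{u^{a_0}}(a)=e^{4|S|\theta}.$$

For small $\theta$, some $a^*$ therefore has $\nu_{u^{a^*}}(a^*)\le1/|\mathcal A|+\eta/2$. Part 3) of Lemma 3.3, applied with $\eta/2$, completes the proof. ■

Uniform random play attains $1/|\mathcal A|$, so the bound is sharp. Together with Theorem 1, this shows that the best worst-case success probability is $1$ if $\mathcal N\in\mathcal G$ and $1/|\mathcal A|$ otherwise.

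### B. Power-law Schedules

The schedules in Theorem 4 are adapted to the rule. For the following multi-parameter version of the class in [1, Assumption 2], ordinary power laws already fail.

*Assumption 2:* Each $F_i(x,y;\cdot)$ is a sum of a fixed finite number of terms $c(u_i)\prod_{G\ni i}\varepsilon_G^{r_G(u_i)}$, with Borel functions $c$ and $r_G\ge0$. The same holds for $F_0$, with constants $c,r_G$ and a product over all groups. For strict games, $P(u,\varepsilon)$ is irreducible.

For $b\in(0,\infty)^{\mathcal G}$, set $\varepsilon_G=\xi^{b_G}$. Let $\mu_u^b$ be the limit, as $\xi\to0$, of the stationary distribution of the profile. It exists by Theorem 2. Whenever the chain indexed by $\xi$ meets the hypotheses of [1, Theorem 4], $\mu_u^b$ is also the limiting distribution of $\mathbf a_t$ under $\varepsilon_{G,t}=t^{-\alpha b_G}$ for all small $\alpha>0$.

*Theorem 5:* Let $\mathcal N\notin\mathcal G$ and let Assumption 2 hold. For Lebesgue almost every $b$ and every $\eta>0$, there is a set of strict games of positive Lebesgue measure on which $\mu_u^b(\mathcal A^*)\le1/|\mathcal A|+\eta$.

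*Proof:* For a spanning tree $T$, write each factor $w_i^T$, $0\le i\le N$, of its weight as a sum of distinct monomials with nonzero coefficients. Call $b$ *generic for $u$* if the map $r\mapsto b\cdot r$ is injective

- on the exponent vectors of each $w_i^T$, and
- on the set of all sums $r_0+\dots+r_N$, where $T$ is any tree and $r_i$ is an exponent vector of $w_i^T$.

For given $u$, this excludes finitely many hyperplanes.

Let $H$ be the set of games in $\Omega^N$ with $W\equiv N/2$. It is a nonempty open subset of an affine space. By Fubini's theorem, almost every $b$ is generic for almost every $u\in H$. Fix such a $b$.

If $b$ is generic for $u$, each nonzero $w_i^T$ has a unique leading monomial as $\xi\to0$. Denote its exponent vector by $r_i^T$ and its coefficient, which is positive, by $\exp\varphi_i^T$. Among the trees of nonzero weight, let $O(u)$ consist of those minimizing $b\cdot r^T$, where $r^T=\sum_ir_i^T$. All trees in $O(u)$ have the same vector $r^T$. By Theorem 2, $\mu_u^b(a)$ is proportional to the sum of $\exp\sum_i\varphi_i^T$ over the trees in $O(u)$ whose root has profile $a$.

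Fix $\theta>0$. Partition the games in $H$ for which $b$ is generic into countably many Borel cells, such that on each cell:

- the set of vanishing $w_i^T$ and the set $O=O(u)$ are constant;
- for some $g>0$, every tree of nonzero weight outside $O$ has $b\cdot r^T$ at least $g$ above the minimum;
- each $b\cdot r_i^T$ varies by less than $g/(2N)$, and each $\varphi_i^T$ by less than $\theta/N$.

Some cell $C$ has positive measure in $H$. Fix $u^\circ\in C$ and a profile $a$ with $\mu_{u^\circ}^b(a)\le1/|\mathcal A|$.

Let $\pi_iu$ be obtained from $u$ by replacing $u_i$ with $N/2-\sum_{j\ne i}u_j$. Suppose that $\pi_iu\in C$ for all $i$. Then each $u_i$ is the $i$th component of a game in $C$. Hence $u$ is strict, its leading monomials are defined, and the trees outside $O$ remain negligible.

For $T,T'\in O$ and a group $G$, choose $i\notin G$. The $G$-coordinate of $r^T-r^{T'}$ does not depend on $u_i$. It therefore equals its value at $\pi_iu$, which is zero. Thus the dominant trees of $u$ are exactly those in $O$, and $\mu_u^b(a)\le e^{2\theta}/|\mathcal A|$.

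Finally, write $u=x+v^{(1)}$ with $x\in H$ and $v\in\mathbb R^{\mathcal A}$. Then $W=N/2+v$ and $\pi_iu=x+v^{(1)}-v^{(i)}$. Translation is continuous in $L^1$. So, for every sufficiently small $v$, the $x$ for which all $\pi_iu$ lie in $C$ form a set of positive measure. Integrate over the small $v$ whose unique maximum is at $a$, and take $\theta$ small. ■

### C. From Max-min Fairness to Welfare

For $1\le k\le N$, let $W_k(a)$ be the sum of the $k$ smallest payoffs at $a$. Thus $W_1$ is the max-min objective and $W_N=W$.

*Theorem 6:* Some rule for $\mathcal G$ maximizes $W_k$ if and only if every set of $M=\min\{2k,N\}$ agents is contained in a group.

*Proof:* (Necessity) Suppose, after relabeling, that $I=\{1,\dots,M\}$ lies in no group. Put $J=\{1,\dots,k\}$ and $J'=\{M-k+1,\dots,M\}$, so that $J\cup J'=I$. Fix profiles $a\ne a'$. For $x\in\mathbb R^M$ with $0<|x_i|<\frac14$, set

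$$u_i(a)=\tfrac12+x_i\ \ (i\in J),\qquad u_i(a')=\tfrac12-x_i\ \ (i\in J'\setminus J),\qquad u_i(a')=\tfrac12\ \ (i\in J\cap J').$$

Give the remaining payoffs at $a$ and $a'$ fixed distinct values in $(\frac34,1)$. Give the payoffs at all other profiles fixed distinct values in $(0,\frac14)$. This game is strict, and only $u_i$ depends on $x_i$. Moreover, $W_k$ is maximized at $a$ or $a'$, and $W_k(a)-W_k(a')=\sum_ix_i$.

Take an admissible vector $p$ with $\sum_ip_i=0$. Apply Lemma 3.1, with $V=\{1,-1\}$ and the colors of Lemma 3.3, to the games given by $x=p+sz$ for a small $s>0$. This gives two games of the same color whose unique maximizers are $a$ and $a'$. Their distributions $\nu_u$ have the same support, so one of them gives its maximizer probability less than one. By part 3) of Lemma 3.3, the rule fails in that game for every floor.

(Sufficiency) We use the product identity of section II-B within each group. For all profiles $a,a'$ and all $k$-element sets $J,J'$, the coordinator keeps a flag that guesses which of $\sum_Ju_i(a)$ and $\sum_{J'}u_i(a')$ is larger. Choose a group $G\supset J\cup J'$.

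In every step, each $i\in J$ signals for the first sum w.p. $\varepsilon_G^{1-u_i(a)}$. Independently, each $i\in J'$ signals for the second sum w.p. $\varepsilon_G^{1-u_i(a')}$. If exactly one sum receives all $k$ of its signals, the flag is set to that sum. Otherwise the flag is unchanged.

Suppose the first sum is larger. Let $p_t$ and $q_t$ be the probabilities that the first and the second sum receive all their signals. Then $p_t\ge\varepsilon_{G,t}^k$ and $q_t/p_t\to0$. The probability $e_t$ that the flag is wrong satisfies

$$e_t\le\big(1-p_t(1-q_t)\big)e_{t-1}+q_t .$$

With the floor $\delta_t=t^{-1/k}$ we have $\sum_tp_t=\infty$, and hence $e_t\to0$.

Using the flags, the coordinator scans for the smallest sum at each profile, and then for the largest of these minima. The agents play the resulting profile. It maximizes $W_k$ whenever all flags comparing unequal sums are correct. ■

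## V. AN ALGORITHM FOR PRIVATE SCHEDULES

A profile $a$ is *Pareto optimal* if no $b\in\mathcal A$ has $u(b)\ge u(a)$ and $u(b)\neq u(a)$. It is *weakly Pareto optimal* if no $b$ has $u_i(b)>u_i(a)$ for all $i$. The two notions coincide in strict games.

We keep the moods of [2] and replace its acceptance probabilities by aspiration levels. Aspiration rules are known to yield efficient play in two-player games [15], [16] and in coordination games [17]. The point here is a guarantee that is uniform over the agents' schedules, however their relative sizes vary in time.

Agent $i$ stores its last action, its last payoff, a mood and an aspiration $v_i$. It starts discontent, with $v_i$ equal to its initial payoff. At each time $t\ge1$ it does the following.

**Start**

*Step 1:* If content, repeat the last action. Otherwise pick an action uniformly.

*Step 2:* Receive the payoff $u_i(\mathbf a_t)$.

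*Step 3:* With probability $\varepsilon_{i,t}$, *revise*: set $v_i\leftarrow u_i(\mathbf a_t)$ and become discontent. Otherwise:

1) If content and the payoff is unchanged, stay content.
2) Else, if $u_i(\mathbf a_t)\ge v_i$, choose each mood w.p. $1/2$.
3) Else, become discontent.

**Stop**

Write $\mathbf v_t$ for the vector of aspirations. A profile $b$ *meets* $v$ if $u(b)\ge v$. Call $v$ *feasible* if some profile meets it, and *slack* if some $b$ has $u_i(b)>v_i$ for all $i$. Call a state *settled* if all agents are content. We consider only states in which each $v_i$ lies in the range of $u_i$ and each content agent's payoff is at least its aspiration. The algorithm preserves these properties. In a settled state, $\mathbf a_t$ therefore meets $\mathbf v_t$, and $\mathbf a_{t+1}=\mathbf a_t$.

Let $R_t$ be the set of agents that revise at time $t$. These sets are independent of each other and of all other random choices. Given $\mathcal R=(R_t)_t$, the state is a Markov chain whose step $t$ depends on $\mathcal R$ only through $R_t$. In the next three lemmas Assumption 1 holds and all probabilities are conditional on $\mathcal R$. Put $\beta=(2^N|\mathcal A|)^{-1}$ and $\gamma=\beta^N$.

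*Lemma 5.1:*

1) From an unsettled state at time $s$, all agents are discontent at time $s+N-1$ with probability at least $\beta^{N-1}$.
2) Let all agents be discontent at time $s$, and let $b\in\mathcal A$. With probability at least $\beta$, $\mathbf a_{s+1}=b$ and all remain discontent. If $b$ meets $\mathbf v_s$ and $R_{s+1}=\emptyset$, then with probability at least $\beta$ the next state is settled at $b$.

*Proof:* Let $J\neq\emptyset$ be the set of discontent agents. If $J\ne\mathcal N$, take $i$ and $a'_J$ from Assumption 1. With probability at least $\beta$, the agents in $J$ play $a'_J$ and all of $J\cup\{i\}$ end the step discontent. Part 2) is immediate from the algorithm, and 1) follows by iteration. ■

*Lemma 5.2:* Suppose that every member of a set $I$ revises during $[s+N,t]$, and that no other agent revises during $(s,t]$. Suppose also that some $b$ satisfies $u_j(b)\ge(\mathbf v_s)_j$ for all $j\notin I$. Then, with probability at least $\gamma^N$, the aspirations are feasible at some time in $[s,t]$.

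*Proof:* Let $r_1<\dots<r_l$, $l\le N$, be the times at which members of $I$ make their last revisions up to $t$. We claim that the following has probability at least $\gamma^j$: either the aspirations are feasible at some time in $[s,r_j]$, or at each of $r_1,\dots,r_j$ the profile is $b$ and all agents are discontent.

Argue by induction on $j$. If $j=1$ or $r_j-r_{j-1}\ge N$, consider time $r_j-N$. If the aspirations are infeasible at that time, the state is unsettled, and the two parts of Lemma 5.1 give the factor $\gamma$. If $r_j-r_{j-1}<N$, apply part 2) of that lemma fewer than $N$ times. This proves the claim.

If $b$ is played at all the $r_j$, then $(\mathbf v_t)_i=u_i(b)$ for $i\in I$, and $b$ meets $\mathbf v_t$. ■

Let $h(s,t)$ be the maximum, over states at time $s-1$ with feasible aspirations, of the probability that $\mathbf v_s,\dots,\mathbf v_t$ are all infeasible. Let $h'(s,t)$ be the maximum, over states at time $s-1$ with non-slack aspirations, of the probability that they are all slack. Both depend only on $R_s,\dots,R_t$, and both vanish if $R_s=\emptyset$. From here on, $K$ denotes constants that depend only on $N$ and $|\mathcal A|$.

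*Lemma 5.3:* For every $\mathcal R$ and $t$, we have $\sum_{s\le t}h(s,t)\le K$ and $\sum_{s\le t}h'(s,t)\le K$. If every agent revises infinitely often, then almost surely the aspirations stay neither infeasible forever nor slack forever.

*Proof:* (Infeasibility) Set $K_0=0$ and $K_m=(N+K_{m-1})/\gamma^N$. We show by induction on $m$ that $\sum_{s=r}^th(s,t)\le K_m$ whenever the set $I$ of agents revising during $[r,t]$ has at most $m$ members. This is clear if $I$ is empty.

Put $\tau_0=t$. Let $\tau_{j+1}$ be the largest integer such that all of $I$ revise during $[\tau_{j+1}+N,\tau_j]\cap[r,t]$. If there is none, put $\tau_{j+1}=-\infty$ and stop.

Let $s\in(\tau_{j+1},\tau_j]\cap[r,t]$. Apply Lemma 5.2 to each of the $j$ later blocks, with $b$ a profile meeting $\mathbf v_{s-1}$. This gives $h(s,t)\le(1-\gamma^N)^jh(s,\tau_j)$. By maximality, some member of $I$ does not revise during $(\tau_{j+1}+N,\tau_j]\cap[r,t]$. The sum of $h(s,\tau_j)$ over this block is therefore at most $N+K_{m-1}$. Summing over $j$ gives the bound $K_m$.

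(Slackness) Let $r$ be a revision time, and let $r'$ be the first revision time with $r'\ge r+N$. The state at time $r$ is unsettled, so with probability at least $\beta^{N-1}$ all agents are discontent at time $r+N-1$. Suppose the aspirations $v$ at that time are slack. Pick $i\in R_{r'}$, and let $b$ maximize $u_i$ among the profiles meeting $v$.

With probability at least $\beta$, the profile $b$ is played at time $r+N$ and, if $r'>r+N$, the state settles there. In either case $\mathbf a_{r'}=b$. Then $\mathbf v_{r'}\ge v$ and $(\mathbf v_{r'})_i=u_i(b)$, so by the choice of $b$ the vector $\mathbf v_{r'}$ is not slack.

The interval $(r,r']$ contains at most $N$ revision times. Hence $h'(s,t)\le(1-\gamma)^{\lfloor l/N\rfloor}$, where $l$ is the number of revision times in $(s,t]$. Summing over the revision times $s$ gives at most $N/\gamma$.

The last assertion follows by applying this argument, and Lemma 5.2 with $I=\mathcal N$, to infinitely many consecutive intervals. ■

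*Theorem 7 (Convergence Guarantee):* Under Assumption 1 the following hold.

1) For any sequences $\varepsilon_{i,t}\in[0,1]$ with $\sum_t\varepsilon_{i,t}=\infty$ for every $i$,

$$\limsup_{t\to\infty}\mathbb P[\mathbf a_t\text{ is not weakly Pareto optimal}]\le K\limsup_{t\to\infty}\max_i\varepsilon_{i,t}.$$

2) For constant levels $\varepsilon_i\in(0,1)$, every stationary distribution gives probability at most $K\max_i\varepsilon_i$ to the profiles that are not Pareto optimal.

In particular, in a strict game, any vanishing nonsummable schedules give $\mathbb P[\mathbf a_t\text{ is Pareto optimal}]\to1$.

*Proof:* 1) Fix $\rho>\limsup_t\max_i\varepsilon_{i,t}$, and let the initial state be arbitrary. By Lemma 5.1, if the aspirations are feasible and nobody revises for $l$ steps, the state remains unsettled with probability at most $(1-\gamma)^{\lfloor l/N\rfloor}$. A revision at a given late time has probability at most $N\rho$. Conditioning on the last revision time gives, for all large $t$,

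$$\mathbb P[\mathbf v_t\text{ is feasible and the state at }t\text{ is unsettled}]\le K\rho.\tag{3}$$

A revision from a settled state can only raise aspirations, and it leaves them feasible. So the aspirations can become infeasible, or become slack, at time $s$ only if the state at time $s-1$ is unsettled. That state is independent of $R_s,\dots,R_t$.

Fix a large $t_0$, and decompose according to the last time $s\in(t_0,t]$ at which the aspirations became infeasible. By (3) and Lemma 5.3,

$$\mathbb P[\mathbf v_t\text{ is infeasible}]\le\mathbb P[\mathbf v_{t_0},\dots,\mathbf v_t\text{ are all infeasible}]+K\rho\,\mathbb E\sum_{s\le t}h(s,t)\le o(1)+K\rho .$$

The first term tends to zero because, by the Borel–Cantelli lemma, every agent revises infinitely often. Together with (3), this shows that the state is unsettled with probability at most $K\rho$ for all large $t$.

The same decomposition with $h'$ now gives $\mathbb P[\mathbf v_t\text{ is slack}]\le o(1)+K\rho$. In a settled state with non-slack aspirations the profile is weakly Pareto optimal, which proves 1).

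2) Let $\rho=\max_i\varepsilon_i$, and assume without loss that $\rho\le1/(2N)$. Let $\mu$ be stationary. By the proof of 1), $\mu(\text{unsettled})\le K\rho$.

The law of $(\mathbf v_t)_i$ is a mixture of the laws of $(\mathbf v_{t-1})_i$ and $u_i(\mathbf a_t)$, with weights $1-\varepsilon_i$ and $\varepsilon_i$. By stationarity these two laws coincide. So the rank of $u_i(\mathbf a_t)$ in the range of $u_i$, minus the rank of $(\mathbf v_{t-1})_i$, has mean zero. This difference is an integer of absolute value at most $|\mathcal A|$, and it is negative only if the state at time $t-1$ is unsettled. It is therefore positive with probability at most $K\rho$. Hence the set $Y$ of settled states with $u(a)\ne v$ has $\mu(Y)\le K\rho$.

Let $Z$ be the set of settled states with $u(a)=v$ in which $a$ is Pareto dominated by some $b$. Let $q=\mathbb P[R_t\neq\emptyset]\le1/2$. A revision from $Z$ leaves $v$ unchanged. By Lemma 5.1, with probability at least $q(1-q)^N\gamma$, the chain started in $Z$ enters $Y$ from outside exactly $N+1$ steps later by settling at $b$.

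The stationary flow into $Y$ equals the flow out of $Y$, which is $q\mu(Y)$. Therefore $\mu(Z)\le2^N\mu(Y)/\gamma$. Every state whose profile is not Pareto optimal is unsettled or lies in $Y\cup Z$, and 2) follows. ■

## VI. CONCLUSIONS

For finite-state rules and strict games, the agreement on schedules that each objective requires is as follows.

| Objective | Agents that must share a schedule |
|---|---|
| Pareto optimality | none |
| Max-min payoff | every pair |
| Sum of the $k$ smallest payoffs | every set of $\min\{2k,N\}$ |
| Welfare | all $N$ |

The common schedule of [1] thus does work that agreement within smaller groups cannot do, even with the help of finite messages such as those of [5].

The negative results have two limits. First, like Theorem 1, they concern exact optimality. The hard games have small welfare gaps, and approximate optimization at a fixed common noise level is not excluded. Second, finite memory is essential, since agents with unbounded counters can generate a common schedule by counting rounds.

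Some questions remain open. The rule in Theorem 6 uses messages and knowledge of one's own payoff function, and a payoff-based version would be useful. For games with ties and time-varying schedules, Theorem 7 gives only weak Pareto optimality. Finally, it would be valuable to know the smallest welfare gap that a rule with a given number of states can resolve without a common schedule.
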